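# Minimax risks for independent and cyclic designs in varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a regression model with many smoothly time-varying coefficients and ask how the predictors should be arranged in time. At every noise level, cycling through an orthogonal basis from a random starting point has strictly smaller asymptotic minimax risk than independent predictors and than every nonrandom design. Above an explicit noise level it is optimal among all designs. Independent predictors can beat all nonrandom designs if and only if the order of smoothness is one or two.

*MSC:* 62G08, 62G20, 62K05

*Keywords:* Time-varying coefficient model; Optimal design; Randomization; Spline smoothing

## 1. Introduction

The varying coefficient models of Hastie and Tibshirani (1993) let the parameters of a linear regression depend on a further covariate. When this covariate is time, the data follow

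$$Y_i=X_i\beta(t_i)+\varepsilon_i,\qquad i=1,2,\dots,n,\tag{1.1}$$

with predictors $X_i\in\mathbb R^{1\times p}$ and a vector $\beta$ of functions having $m$ derivatives.

Eggermont et al. (2010) study convergence rates for the smoothing spline estimator of $\beta$ when $p$ is fixed. They remark that neighboring predictors ought to differ as much as they can, and formalize this by assuming the $X_i$ independent. The two requirements are not the same. Independent vectors are only roughly orthogonal, whereas cycling through an orthogonal basis makes any $p$ consecutive predictors exactly so. Which arrangement is better, and is either one the best?

The distinction matters when a smoothing window holds about as many observations as there are coefficients. For fixed noise and coefficients of fixed size, this means $p\asymp n^{2m/(2m+1)}$. In this regime we show that neither arrangement is the best: both are beaten by a cycle whose starting point is random. Without noise, the minimax risks of the randomly started cycle, the best nonrandom design and independent predictors are in the proportions

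$$\tfrac12\;:\;1\;:\;\kappa_m,\qquad \kappa_m=(2m+1)\Big(\frac m{m+1}\Big)^{2m}.\tag{1.2}$$

Since $\kappa_1=3/4$, $\kappa_2=80/81$ and $\kappa_3=5103/4096$, the last two change places just after the case of cubic splines.

Exact minimax constants for a single function at a fixed noise level go back to Pinsker (1980) and Nussbaum (1985). Klopp and Pensky (2015) give rates for varying coefficient models with growing $p$. Pathak et al. (2024) characterize minimax risks over ellipsoids under random designs, and DeVore et al. (2025) give rates that remain valid as the noise vanishes. These last three results hold up to constant or logarithmic factors, so they do not separate the designs in (1.2). That randomization can reduce a maximal risk is known in experimental design (Wu, 1981) and in approximation theory (Novak, 1992; see also Krieg, 2019). The middle constant in (1.2) is a classical $n$-width, see Pinkus (1985).

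For independent predictors, the answer involves adding the risk to the noise variance. This device appears as an approximation for Gaussian process regression in Sollich and Halees (2002). It underlies the exact results for ridge regression of Dicker (2016), Hastie et al. (2022) and Cheng and Montanari (2024). Those papers treat identically distributed features. In (1.1), the $i$-th feature is confined to a $p$-dimensional subspace that moves with $i$, so we supply a proof, using the leave-one-out method of Silverstein and Bai (1995).

Section 2 states the results. Section 3 sets up the Hilbert spaces and gives the risk of the smoothing spline. In Section 4 we derive the main theorems from four lemmas, and the remaining sections contain the deferred proofs.

## 2. The problem, the designs and the main results

In (1.1), let $t_i=i/n$ and $n=pN$ with $N$ an integer. The $\varepsilon_i$ are independent $\mathrm{Normal}(0,\sigma^2)$ variables, independent of the predictors, and $\sigma=0$ is allowed. Write $|\cdot|$ for the Euclidean norm and $\|b\|^2=\int_0^1|b(t)|^2dt$. For a fixed integer $m\ge1$, the parameter set is the ball of 1-periodic functions

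$$\mathcal B=\big\{\beta\in (W^{m,2}_{\rm per}(0,1))^p:\ \|\beta\|^2+\|\beta^{(m)}\|^2\le Q\big\}.\tag{2.1}$$

A *design* is any joint distribution of $X_1,\dots,X_n$ with

$$\frac1n\sum_{i=1}^n\mathbb E|X_i|^2\le p.\tag{2.2}$$

It is *fixed* if the $X_i$ are nonrandom. Its minimax risk is $\inf_{\hat\beta}\sup_{\beta\in\mathcal B}\mathbb E\|\hat\beta-\beta\|^2$. The infimum is over all estimators, and the expectation is over both noise and predictors. We compare five such risks.

- $R_{\rm ind}$ is that of *independent predictors*. All entries $X_{ij}$ are independent, with mean 0, variance 1 and $\mathbb E\exp(\zeta X_{ij}^2)\le2$ for a fixed $\zeta>0$. Random signs are an example.
- $R_{\rm cyc}$ is that of the *cycle* $X_i=v_i$. Here $v_1,\dots,v_p$ are orthogonal, $|v_j|^2=p$, and the index is taken modulo $p$. The rows of a Hadamard matrix are an example.
- $R_{\rm rc}$ is that of the *randomly started cycle* $X_i=v_{i-U}$, with $U$ uniform on $\{0,\dots,p-1\}$.
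- $R_{\rm fix}$ is the infimum over all fixed designs.
- $R_{\rm all}$ is the infimum over all designs.

The quantities $p,Q,\sigma$ may depend on $n$. With $\rho=Q(\pi N)^{-2m}$, we assume throughout that

$$N\to\infty,\qquad p/\log n\to\infty,\qquad \sigma^2/\rho\to s\in[0,\infty).\tag{2.3}$$

Pinsker's risk, in units of $\rho$, is

$$P(s)=\inf_{K>0}\{K^{-2m}+\mu sK\}=(\kappa_m s^{2m})^{1/(2m+1)},\qquad \mu=\frac{2m^2}{(m+1)(2m+1)}.\tag{2.4}$$

Finally, put $s^*=2m/\mu=2m+3+1/m$.

**Theorem 1** (Comparison of designs). *Assume (2.1)–(2.3).*

(a) *For all $m$ and $s$,*
$$\limsup R_{\rm rc}/\rho<\liminf\ \min(R_{\rm ind},R_{\rm fix})/\rho .$$

(b) *If $s\ge s^*$, then $R_{\rm rc}/\rho$ and $R_{\rm all}/\rho$ both tend to $P(s)$. If $s<s^*$, then $\liminf R_{\rm all}/\rho>P(s)$ and $\limsup R_{\rm rc}/R_{\rm all}\le1+e$.*

(c) *If $m\le2$, then $\limsup R_{\rm ind}/R_{\rm fix}<1$ for all sufficiently small $s$. If $m\ge3$, then $\limsup R_{\rm cyc}/R_{\rm ind}<1$ for every $s$.*

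(d) *If $s=0$, then $R_{\rm rc}/\rho\to1/2$, $R_{\rm fix}/\rho\to1$ and $R_{\rm ind}/\rho\to\kappa_m$.*

**Theorem 2** (Independent predictors). *Under (2.1)–(2.3), $R_{\rm ind}/\rho\to r(s)$, the unique positive solution of*

$$r=P(s+r),\qquad\text{that is,}\qquad r=\kappa_m(1+s/r)^{2m}.\tag{2.5}$$

Thus randomization is always needed for optimality, and for $s\ge s^*$ one random integer is enough. The loss from independence can be considerable: for $m=2$ and $s=s^*$, the optimal risk is $5\rho$, while independent predictors give about $9.7\rho$. We do not determine the optimal design for $s<s^*$, nor do we treat nonperiodic coefficients or unknown $Q$ and $\sigma$.

## 3. The setting

By rescaling we take $\rho=1$, so that $\sigma^2\to s$. The letter $c$ denotes positive constants not depending on $n$.

Let $\phi_0=1$, and for $k\ge1$ let $\phi_k=\sqrt2\cos2\pi kt$ and $\phi_{-k}=\sqrt2\sin2\pi kt$. Write $b_{jk}$ for the coefficient of $\phi_k$ in the $j$-th component of $b$. Put

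$$x_k=2k/N,\qquad a_k^2=|x_k|^{2m}+(\pi N)^{-2m},\qquad (Ab)_{jk}=a_kb_{jk}.$$

Then $\mathcal B=\{\|A\beta\|\le1\}$. For even $F$, the sum $n^{-1}\sum_{j,k}F(x_k)$ is a Riemann sum for $\int_0^\infty F$. Integrals without limits are over $(0,\infty)$.

Pinsker's filter $g_K(x)=(1-(|x|/K)^m)_+$ has $\int g_K=mK/(m+1)$ and $\int g_K^2=\mu K$. For $s>0$, the infimum in (2.4) is attained at $K_s$, where

$$K_s=(s^*/s)^{1/(2m+1)},\qquad P(s)=s\textstyle\int g_{K_s},\qquad P'(s)=\mu K_s.\tag{3.1}$$

We also need

$$\bar P(s)=\min_{0<K\le1}\{K^{-2m}+\mu sK\}=\begin{cases}1+\mu s,&s\le s^*,\\ P(s),&s\ge s^*.\end{cases}$$

Let $r=r(s)$. By (2.4) and (2.5), $r\le K^{-2m}+\mu(s+r)K$ for all $K$, with equality at $K=K_{s+r}$. For that value, (3.1) gives $\int g_K=r/(r+s)\le1$. Hence

$$r(s)=\min_{0<K\le(m+1)/m}\frac{K^{-2m}+\mu sK}{1-\mu K}.\tag{3.2}$$

In particular, $r$ is concave.

As in Eggermont et al. (2010), we build the amount of smoothing into the inner product. Take weights $g_{jk}=g_{j,-k}$ and put

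$$\gamma_1=\frac1n\sum g_{jk},\qquad\gamma_2=\frac1n\sum g_{jk}^2,\qquad\alpha=1-\gamma_1.$$

Assume that, for a fixed $c_0>0$,

$$0\le g_{jk}\le(1+c_0a_k^2)^{-1},\qquad\alpha\ge c_0.\tag{3.3}$$

Let $\mathcal W$ be the Hilbert space with norm $\|b\|_*^2=\sum b_{jk}^2/g_{jk}$, where basis functions with $g_{jk}=0$ are omitted. Let $\hat\beta$ minimize

$$\frac1n\sum_{i=1}^n|Y_i-X_ib(t_i)|^2+\alpha\big(\|b\|_*^2-\|b\|^2\big),\qquad b\in\mathcal W.\tag{3.4}$$

**Theorem 3** (Penalized least squares). *For independent predictors, under (2.3) and (3.3), uniformly in $\beta\in\mathcal W$,*

$$\mathbb E\|\hat\beta-\beta\|^2=\frac{\sum(1-g_{jk})^2\beta_{jk}^2+\sigma^2\gamma_2}{1-\gamma_2}+o(1)\Big\{\sum\frac{(1-g_{jk})^2}{g_{jk}}\beta_{jk}^2+\sigma^2\gamma_1\Big\}.$$

The proof is in Section 6. The theorem covers the periodic smoothing spline with penalty $\sum_jh_j^{2m}(\|b_j\|^2+\|b_j^{(m)}\|^2)$ whenever all $h_j\ge c/N$. Indeed, take

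$$g_{jk}=\frac{\alpha}{\alpha+h_j^{2m}(1+(2\pi k)^{2m})},$$

with $\alpha$ the root of $\alpha+\gamma_1=1$. This root stays away from zero because $\gamma_1\le N^{-1}+c\alpha^{1/2m}$.

## 4. The proofs of Theorems 1 and 2

The first lemma is proved in Section 5 and the other three in Section 7.

**Lemma 1.** $\limsup R_{\rm rc}\le\min\{\bar P(s),\frac12+s\}$ *and* $\limsup R_{\rm cyc}\le\min\{\bar P(s)+3,\,1+s\}$.

**Lemma 2.** $\liminf R_{\rm all}\ge\max\{P(s),1/e\}$. *If $s<s^*$, then $\liminf R_{\rm all}>P(s)$. Also, $\liminf R_{\rm rc}\ge1/2$.*

**Lemma 3.** $\liminf R_{\rm fix}\ge\bar P(s)$, *with strict inequality if $s>0$.*

**Lemma 4.** $\liminf R_{\rm ind}\ge r(s)$.

**Proof of Theorem 2.** Fix $K<(m+1)/m$ and a small $\eta>0$, and let

$$g_{jk}=\max\{1-a_k/K^m,\ \eta/(1+a_k^2)\}.$$

As $n\to\infty$ and then $\eta\to0$, we have $\gamma_1\to mK/(m+1)<1$ and $\gamma_2\to\mu K$. Since $1-y\le(1+y^2)^{-1}$ for $y\ge0$, condition (3.3) holds. Moreover,

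$$(1-g_{jk})^2\le K^{-2m}a_k^2,\qquad(1-g_{jk})^2/g_{jk}\le\eta^{-1}(1+K^{-2m})a_k^2 .$$

Theorem 3 therefore gives $\limsup R_{\rm ind}\le(K^{-2m}+\mu sK)/(1-\mu K)$. Now use (3.2), continuity in $K$, and Lemma 4. $\square$

**Proof of Theorem 1.** Part (d) and the first two claims of (b) follow directly from the lemmas and Theorem 2. For $s<s^*$ we have $P(s)\ge\mu s$, so that

$$\bar P(s)\le1+P(s)\le(1+e)\max\{P(s),1/e\}.$$

This completes (b).

For (c), if $m\le2$ then $r(0)=\kappa_m<1$. By (2.5), $r(s)<1\le\bar P(s)$ for small $s$.

Now let $m\ge3$. Then $\kappa_m>1$, since $\kappa_3>1$ and $\kappa_m>(2m+1)e^{-2}>1$ for $m\ge4$. For $s\ge s^*$ we have $P(s)\le s$. Since $P$ is concave and $PP'$ is increasing,

$$r(s)-P(s)\ge P(s+P(s))-P(s)\ge P(s)P'(2s)\ge2^{-1/(2m+1)}\frac{2m^2}{m+1}>4.$$

In particular $r(s^*)>2m+5>1+s^*$. As $r(0)>1$, concavity gives $r(s)>1+s$ on $[0,s^*]$. So $r(s)$ exceeds the bound on $R_{\rm cyc}$ in Lemma 1 for every $s$, and (c) follows.

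For (a), the comparison with $R_{\rm fix}$ follows from Lemmas 1 and 3. It remains to show that

$$r(s)>\min\{\bar P(s),\tfrac12+s\}.$$

For $s\ge s^*$ this holds because $r(s)>P(s)$, and for $m\ge3$ it was just shown. For $m\le2$, (2.5) gives $r(1)>8/5$, because $\frac34(13/8)^2>8/5$. Also $r(0)\ge3/4$ and $1+\mu\le23/15$. By concavity, $r(s)>\frac12+s$ on $[0,1]$ and $r(s)>1+\mu s$ on $[1,s^*]$. $\square$

## 5. Aliasing

**Proof of Lemma 1.** Both $\mathcal B$ and the loss are invariant under orthogonal transformations of $\mathbb R^p$. So we may take $v_j$ to be $\sqrt p$ times the $j$-th unit vector. Then $f=\beta_j$ is observed at the $N$ points $u+l/N$, where $u=(j+U)/n$, with noise variance $\sigma^2/p$.

Write $\mathrm e(z)=\exp(2\pi\sqrt{-1}\,z)$, and let $f_k$ be the complex Fourier coefficients of $f$. Estimate $f_k$ by $g(x_k)$ times the discrete Fourier coefficient of the data, for an even filter $g$ with values in $[0,1]$. Given $U$, the bias is

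$$(g(x_k)-1)f_k+g(x_k)\sum_{l\ne0}f_{k+lN}\,\mathrm e(lNu).\tag{5.1}$$

The variances, summed over $j$ and $k$, equal $\sigma^2N^{-1}\sum_kg(x_k)^2$.

*The randomly started cycle.* Let $g$ be continuous and vanish for $|x|\ge2$. By Cauchy–Schwarz, the terms of (5.1) with $|l|\ge p/2$ have squared norm $\mathcal O(p^{1-2m})\|A\beta\|^2$, summed over $j$ and $k$. They may therefore be dropped. Since $Nu=(j+U)/p$, the variables $\mathrm e(lNu)$ with $|l|<p/2$ are orthonormal. Hence

$$\limsup R_{\rm rc}\le\sup_{x\neq0}\frac{\Lambda(x)}{|x|^{2m}}+s\int g^2,\qquad\Lambda(x)=(1-g(x))^2+\sum_{l\ne0}g(x+2l)^2,\tag{5.2}$$

provided $\Lambda(0)=0$. The function $\Lambda$ is the error kernel of Blu and Unser (1999).

Take $g=g_K$ with $K\le1$. We claim that $\Lambda(x)\le(|x|/K)^{2m}$. This is clear if $|x|\le1$. If $|x|>1$, let $y$ be the distance from $x$ to $2\mathbb Z$, so that $\Lambda(x)=1+g(y)^2$. Only $y<K$ needs attention. Since $|x|+y\ge2$, convexity gives $|x|^m+y^m\ge2\ge2K^m$, and so

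$$\Lambda(x)^{1/2}\le2-(y/K)^m\le(|x|/K)^m.$$

Thus (5.2) gives the bound $\bar P(s)$.

Next take

$$g(x)=\frac{(2-|x|)^m}{|x|^m+(2-|x|)^m},\qquad|x|\le2.$$

Then $\sum_lg(x+2l)=1$, so that $\int g^2\le\int g=1$. For $|x|\le2$ we have $\Lambda(x)=2(1-g(x))^2\le|x|^{2m}/2$. For $|x|>2$ we have $\Lambda(x)\le2\le|x|^{2m}/2$. This gives the bound $\frac12+s$.

*The fixed cycle.* Take $g=g_K$ with $K\le1$, and consider the frequencies $k+lN$, $l\in\mathbb Z$, where $x_k\in(-1,1]$. By (5.1) and Cauchy–Schwarz, their total squared bias is at most

$$\Big\{K^{-2m}+\sum_{l\ne0}|x_k+2l|^{-2m}+1\Big\}\sum_l|x_k+2l|^{2m}|f_{k+lN}|^2 .$$

The sum in braces is at most $\sum_{l\ge1}l^{-2m}<2$. This gives $\bar P(s)+3$.

Finally, use periodic spline interpolation of degree $2m-1$. Its filter is $|x|^{-2m}/\sum_l|x+2l|^{-2m}$, extended by continuity. This sums to one over each residue class modulo $N$, so the variance is at most $\sigma^2$.

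The bias $\delta$ vanishes on a grid of spacing $1/N$, and $\|\delta^{(m)}\|\le\|f^{(m)}\|$ by the minimum norm property of splines. Wirtinger's inequality on each grid interval and Hölder's inequality for the Fourier series give

$$\pi N\|\delta\|\le\|\delta'\|\le\|\delta\|^{1-1/m}\|\delta^{(m)}\|^{1/m}.$$

So the total squared bias is at most $(\pi N)^{-2m}Q=1$. This gives $1+s$. $\square$

## 6. Quadrature and random sums

In this section, operators act on $\mathcal W$, and adjoints and operator norms refer to $\|\cdot\|_*$. Call an operator *diagonal* if it multiplies $b_{jk}$ by bounded real numbers that are even in $k$. Let $G$ be diagonal with entries $g_{jk}$, so that $\langle Gb,b\rangle_*=\|b\|^2$. Define

$$E_ib=n^{-1/2}b(t_i),\qquad u_i=E_i^*X_i^T,\qquad\Sigma_i=E_i^*E_i=\mathbb E[u_iu_i^*],$$

$$S=\sum_iu_iu_i^*,\qquad C=(S+\alpha(I-G))^{-1}.$$

For diagonal $B$, the $p\times p$ matrix $E_iBE_i^*$ is diagonal with entries $n^{-1}\sum_kg_{jk}B_{jk}$. Also,

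$$\Big|\frac1n\sum_i|b(t_i)|^2-\|b\|^2\Big|\le\frac2n\|b\|\,\|b'\|,$$

and $\|b'\|\le cN\|b\|_*$ by (3.3). It follows that

$$\|E_i\|^2\le\frac cp,\qquad\operatorname{tr}\Sigma_iB=\frac1n\operatorname{tr}GB,\qquad\Big\|\sum_i\Sigma_i-G\Big\|\le\frac cp.\tag{6.1}$$

**Lemma 5.** $\mathbb E\|C\|^3\le c$.

**Proof.** Split $\{1,\dots,n\}$ into blocks $J$ of consecutive indices with $Lp\le|J|\le2Lp$. By Vershynin (2018, Theorem 4.6.1), with probability at least $1-2e^{-p}$, all singular values of the matrix with rows $X_i$, $i\in J$, are within $c\sqrt p$ of $|J|^{1/2}$. Here $c$ depends only on $\zeta$. So, for a large constant $L$ and outside an event of probability $2ne^{-p}$,

$$\tfrac12|J|\,I\le\sum_{i\in J}X_i^TX_i\le2|J|\,I\quad\text{for all blocks }J.\tag{6.2}$$

Assume (6.2), and let $t\in\omega_J=\bigcup_{i\in J}(t_{i-1},t_i]$. By Minkowski's inequality, the vector $(X_i\{b(t_i)-b(t)\})_{i\in J}$ has length at most $(2|J|)^{1/2}\int_{\omega_J}|b'|$. Hence

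$$\tfrac12|J|\,|b(t)|^2\le2\sum_{i\in J}|X_ib(t_i)|^2+\frac{4|J|^2}n\int_{\omega_J}|b'|^2.$$

Dividing by $|J|/2$, integrating over $\omega_J$ and summing over the blocks gives

$$\|b\|^2\le4\langle Sb,b\rangle_*+c\sum x_k^2b_{jk}^2.$$

Now $cx_k^2\le\frac12+c'a_k^2$, and $c_0\|Ab\|^2\le\langle(I-G)b,b\rangle_*$. Thus $G\le8S+c(I-G)$, and so $\|C\|\le c$.

When (6.2) fails, (3.3) still gives $\|C\|\le cn^{2m}$. Since $n^{6m+1}e^{-p}\to0$, the lemma follows. $\square$

**Lemma 6.** *Let $D\ge\eta I$ be diagonal, with $\eta>0$ fixed, and let $w>0$ solve*

$$F(w):=w+\frac1n\operatorname{tr}\,wG(wG+D)^{-1}=1.$$

*Then $\|\mathbb E(S+D)^{-1}-(wG+D)^{-1}\|\to0$.*

**Proof.** Let $H=(S+D)^{-1}$. Define $H_i$ by deleting the $i$-th term of $S$, and $H_{il}$ by deleting two terms. All these have norm at most $1/\eta$. With $q_i=u_i^*H_iu_i$,

$$H_iu_i=(1+q_i)Hu_i,\qquad H_i-H=Hu_iu_i^*H_i=\frac{H_iu_iu_i^*H_i}{1+q_i}.\tag{6.3}$$

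In particular $0\le\mathbb E[H_i-H]\le\mathbb E[H_i\Sigma_iH_i]\le(c/p)I$.

We first show that $q_i$ is close to its mean $\bar q_i$. Given $H_i$, it is a quadratic form in $X_i$ whose $p\times p$ matrix has norm at most $c/p$. Its conditional variance is therefore at most $c/p$.

Its conditional mean is $\operatorname{tr}\Sigma_iH_i$. By the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), this has variance at most $\mathbb E\sum_{l\ne i}d_l^2$, where, with $q_{il}=u_l^*H_{il}u_l$,

$$d_l=\operatorname{tr}\Sigma_i(H_{il}-H_i)=\frac{|E_iH_{il}u_l|^2}{1+q_{il}}=(1+q_{il})|E_iH_iu_l|^2.$$

The middle expression shows that $0\le d_l\le c/p$. In the last expression, we have $q_{il}\le c|X_l|^2/p$ and

$$\sum_{l\ne i}|E_iH_iu_l|^2\le\operatorname{tr}E_iH_iE_i^*\le c.$$

Since $\mathbb E\max_l|X_l|^2\le(p\log2+\log n)/\zeta$, we get $\mathbb E\sum_l d_l\le c$. Altogether, $\operatorname{Var}q_i\le c/p$. The sixth moments of $q_i\le c|X_i|^2/p$ are bounded, so Cauchy–Schwarz gives

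$$\max_i\mathbb E(q_i-\bar q_i)^4\to0.\tag{6.4}$$

Next, put $w_i=1/(1+\bar q_i)$, $\bar S=\sum w_i\Sigma_i$ and $\bar H=(\bar S+D)^{-1}$. From (6.3) and $\mathbb E[H_i\Sigma_i]=\mathbb E[H_iu_iu_i^*]$,

$$\mathbb E[H(\bar S-S)]=\sum_iw_i\,\mathbb E[Hu_iz_i^*],\qquad z_i=(q_i-\bar q_i)u_i-\Sigma_iH_iu_i .$$

Let $f,b$ be nonrandom unit vectors. Then $\sum_i\langle f,Hu_i\rangle_*^2\le\|HSH\|\le1/\eta$. By (6.1), (6.4) and $\mathbb E\langle u_i,b\rangle_*^4\le c|E_ib|^4$,

$$\sum_i\mathbb E\langle z_i,b\rangle_*^2\le\{o(1)+cp^{-2}\}\sum_i|E_ib|^2=o(1),$$

uniformly in $b$. By Cauchy–Schwarz, $\mathbb EH-\bar H=\mathbb E[H(\bar S-S)]\bar H$ tends to zero in norm. Consequently $\bar q_i=\operatorname{tr}\Sigma_i\bar H+o(1)$, uniformly in $i$.

Let $w_-$ and $w_+$ be the smallest and the largest $w_i$. By (6.1), $\bar H\le(w_-G+D)^{-1}+o(1)I$. At an index attaining $w_-$, this gives

$$1=w_-(1+\bar q_i)\le F(w_-)+o(1).$$

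Likewise $F(w_+)\le1+o(1)$. Since $F'\ge1$, both $w_-$ and $w_+$ equal $w+o(1)$. The lemma follows from (6.1). $\square$

**Proof of Theorem 3.** Let $B=G$ or $B=I$, and put $\gamma_B=n^{-1}\operatorname{tr}GB$. For a small fixed $v>0$, apply Lemma 6 to $D=\alpha(I-G)+vB\ge\min(\alpha,v)I$. By the resolvent identity and Lemma 5,

$$\mathbb E(S+D)^{-1}=\mathbb EC-v\,\mathbb E[CBC]+\mathcal O(v^2),$$

uniformly in $n$. On the other side, $1-v/\alpha\le F(\alpha)\le1$, so $w=\alpha+d$ with $0\le d\le v/\alpha$. Then

$$(wG+D)^{-1}=\alpha^{-1}I-\alpha^{-2}(dG+vB)+\mathcal O(v^2).$$

Substituting this into $F(w)=1$ gives $d=v\gamma_B/(1-\gamma_2)+\mathcal O(v^2)$.

Compare the two expansions, letting $n\to\infty$ and then $v\to0$. First the constant terms and then the linear terms must agree, so that, in operator norm,

$$\alpha\,\mathbb EC=I+o(1),\qquad\alpha^2\,\mathbb E[CBC]=B+\frac{\gamma_B}{1-\gamma_2}G+o(1).\tag{6.5}$$

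Since $CSC=C-\alpha C(I-G)C$, both $\alpha^2\mathbb E[CGC]$ and $\mathbb E[CSC]$ equal $G/(1-\gamma_2)+o(1)$.

The normal equations for (3.4) give $\hat\beta-\beta=-\alpha C(I-G)\beta+n^{-1/2}C\sum_i\varepsilon_iu_i$. Therefore

$$\mathbb E\|\hat\beta-\beta\|^2=\alpha^2\big\langle\mathbb E[CGC](I-G)\beta,(I-G)\beta\big\rangle_*+\frac{\sigma^2}n\operatorname{tr}G\,\mathbb E[CSC],$$

and the theorem follows. $\square$

## 7. Priors

Let $V_L$ be the space of functions with $b_{jk}=0$ for $|x_k|>L$. Matrices now refer to the $L^2$-orthonormal basis.

**Lemma 7.** *Fix $L,\delta>0$. Let $\beta=\theta+\xi\psi$, where $\theta$ is centered Gaussian in $V_L$ with covariance of norm $\mathcal O(1/n)$, $\psi\in V_L$ is nonrandom, and $\xi$ is an independent random sign. If $\mathbb E\|A\beta\|^2\le1-\delta$, then the minimax risk is at least the Bayes risk minus $o(1)$, uniformly over designs.*

**Proof.** The variable $\|A\theta\|^2$ is a sum of $\mathcal O(n)$ independent $\chi^2_1$ variables with weights $\mathcal O(1/n)$. The variable $\langle A\theta,A\psi\rangle$ is normal with variance $\mathcal O(1/n)$. So $\mathbb P[\beta\notin\mathcal B]=\mathcal O(e^{-cn})$.

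Estimators may be projected onto the closed convex set $\mathcal B$, whose radius is $(\pi N)^m$. By Cauchy–Schwarz, the event $\beta\notin\mathcal B$ then contributes $o(1)$ to their average risk. $\square$

A bounded, even, compactly supported function $T\ge0$ defines a Gaussian prior with diagonal covariance $\Omega$, having entries $T(x_k)/n$. We omit the coordinates where $T(x_k)=0$. Let $Z$ be the matrix with entries $X_{ij}\phi_k(t_i)$, with rows indexed by $i$, and put $M=\Omega^{1/2}Z^TZ\,\Omega^{1/2}$. The Bayes risk is

$$\mathcal R(\sigma)=\mathbb E\operatorname{tr}\Omega f_\sigma(M),\qquad f_\sigma(y)=\frac{\sigma^2}{\sigma^2+y},\quad f_\sigma(0)=1.\tag{7.1}$$

By (2.2), for nonnegative weights $d_k=d_{-k}$,

$$\sum_{j,k}d_k\,\mathbb E(Z^TZ)_{jk,jk}\le n\sum_{j,k}d_k.\tag{7.2}$$

Our main choice is a truncation of Pinsker's prior. For $\nu>0$ and $0<\eta\le\frac12$, let

$$g_{K,\eta}=\min(g_K,1-\eta),\qquad T_{\nu,K}=\frac{\nu\,g_{K,\eta}}{1-g_{K,\eta}}\le\frac\nu\eta.$$

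Direct integration gives

$$\int x^{2m}T_{\nu,K}<(K/K_\nu)^{2m+1},\qquad0<\Delta_\eta:=\int(g_K-g_{K,\eta})\le K\eta^{1+1/m}.\tag{7.3}$$

**Proof of Lemma 2.** For $y\ge0$ and $T>0$,

$$f_\sigma(y)\ge\frac{\sigma^2}{\sigma^2+T}-\frac{\sigma^2(y-T)}{(\sigma^2+T)^2}+\frac{T^2}{(\sigma^2+T)^2}\mathbf 1_{\{y=0\}}.$$

This is the tangent line inequality for $y>0$, and an equality for $y=0$. Apply it to the $(j,k)$ diagonal entry of $f_\sigma(M)$, with $T=T(x_k)$. By (7.2), the middle terms make a nonnegative total contribution to (7.1).

Let $\pi_{jk}\in[0,1]$ be the diagonal entries of the projection onto $\ker M$. Then $\sum(1-\pi_{jk})=\operatorname{rank}M\le n$. So, if $s>0$ and $T\ge T_*>0$ on $[0,L]$,

$$\liminf\mathcal R(\sigma)\ge\int\frac{sT}{s+T}+(L-1)_+\frac{T_*^3}{(s+T_*)^2},\tag{7.4}$$

uniformly over designs.

Take $T=T_{s,K_s}$, to which Lemma 7 applies by (7.3). The integral in (7.4) equals $s\int g_{K_s,\eta}$, which tends to $P(s)$ as $\eta\to0$. If $s<s^*$, choose $1<L<K_s$. The last term of (7.4) then stays bounded away from zero as $\eta\to0$.

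Now let $s\ge0$ be arbitrary. If $T$ equals a constant $T_*$ on its support, then (7.1) is at least $T_*\,\mathbb E[\dim\ker M]/n$. Following Novak (1992), take the support $|x|\le L=1+1/(2m)$ and let $T_*\uparrow(2m+1)L^{-2m-1}$. The resulting bound $(L-1)T_*$ tends to $L^{-2m}>1/e$. This also gives the strict inequality at $s=0$.

For the randomly started cycle, take the support $1-\eta\le|x|\le1+\eta$, with $2\eta T_*=(1+\eta)^{-2m}$. Its $2\eta N+\mathcal O(1)$ frequencies occupy only $\eta N+\mathcal O(1)$ residues modulo $N$. Hence $\dim\ker M\ge\eta n-o(n)$, and $\liminf R_{\rm rc}\ge\frac12(1+\eta)^{-2m}$. Let $\eta\to0$. $\square$

**Proof of Lemma 3.** Consider any sequence of fixed designs. Call $b$ *null* if $X_ib(t_i)=0$ for all $i$. Since $\dim V_{1+1/N}>n$, this space contains a null $\psi$ with $\|A\psi\|=1$, and then $\|\psi\|^2\ge1-o(1)$. The functions $\pm\psi$ cannot be told apart, which settles the case $s=0$.

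Let $s>0$ and $\underline K=\frac12\min(1,K_s)$. Let $\Psi$ be the orthogonal projection onto the null functions in $V_4$. The key point is that these have substantial low frequency content:

$$\sum_j\sum_{|x_k|\le\underline K/2}\Psi_{jk,jk}\ge c_1n,\qquad c_1>0.\tag{7.5}$$

To see this, pass to complex-valued functions, which does not change the sum. The projection onto the null functions in $V_2$ has trace at least $p(2N+1)-n>n$. Cover $\{-N,\dots,N\}$ by a bounded number of bands $\{k_0+k:|x_k|\le\underline K/2\}$ with $|k_0|\le N$. One of the bands carries a part $c_1n$ of the trace. Multiplication by $\mathrm e(-k_0t)$ is unitary, centers that band, and maps null functions in $V_2$ to null functions in $V_4$. This proves (7.5).

Let $K\in[\underline K,1]$, let $\theta$ have the prior $T_{s,K}$, and put

$$\beta=(I+\epsilon\Psi)\theta,\qquad0<\epsilon<1.$$

Then $\beta$ and $\theta$ produce the same data. Below, $c$ does not depend on $K,\eta,\epsilon$, and the $o(1)$ terms are uniform in $K$.

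The posterior covariance of $\theta$ is $\Gamma=(\Omega^{-1}+Z^TZ/\sigma^2)^{-1}$. Put $\Gamma_0=(\Omega^{-1}+nI/\sigma^2)^{-1}$. We have

$$\Gamma=2\Gamma_0-\Gamma_0\Gamma^{-1}\Gamma_0+(\Gamma-\Gamma_0)\Gamma^{-1}(\Gamma-\Gamma_0).$$

By (7.2), $\operatorname{tr}\Gamma_0\Gamma^{-1}\Gamma_0\le\operatorname{tr}\Gamma_0$. Also $\Gamma^{-1}\ge(\eta n/s)I$. So, with the Frobenius norm,

$$\operatorname{tr}\Gamma\ge\operatorname{tr}\Gamma_0+(\eta n/s)\|\Gamma-\Gamma_0\|_F^2 .$$

Extend these matrices by zero to $V_4$. Since $|\operatorname{tr}\Psi(\Gamma-\Gamma_0)|\le c\sqrt n\,\|\Gamma-\Gamma_0\|_F$, the Bayes risk for $\beta$ satisfies

$$\mathcal R_K=\operatorname{tr}(I+\epsilon\Psi)^2\Gamma\ge\operatorname{tr}(I+2\epsilon\Psi)\Gamma_0-c\epsilon^2/\eta.$$

Moreover,

$$\mathcal E_K:=\mathbb E\|A\beta\|^2\le\operatorname{tr}(I+2\epsilon\Psi)A^2\Omega+c\epsilon^2/\eta.$$

On the support of the prior, $(|x|/K)^m\le1-g_{K,\eta}(x)$. Hence the diagonal matrix $n(\Gamma_0-K^{-2m}A^2\Omega)$ has entries at least $s\,g_{K,\eta}(x_k)^2-o(1)$. For $|x_k|\le\underline K/2$, these are at least $s/4-o(1)$. By (7.3) and (7.5),

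$$\mathcal R_K-K^{-2m}\mathcal E_K\ge\mu sK-2s\eta^{1+1/m}+\tfrac12c_1s\epsilon-c\epsilon^2/\eta-o(1).$$

Take $\epsilon$ to be a small fixed multiple of $\eta$. Then, for some $c_2>0$ and all small $\eta$,

$$\mathcal R_K\ge K^{-2m}\mathcal E_K+\mu sK+c_2\eta-o(1).\tag{7.6}$$

The function $K\mapsto\mathcal E_K$ is continuous, and by (7.3), $\mathcal E_{\underline K}<1/2$ for small $\eta$ and large $n$. If possible, choose $K$ with $\mathcal E_K=1-\eta^2$. Otherwise take $K=1$ and add $\xi(1-\eta^2-\mathcal E_1)^{1/2}\psi$ to $\beta$. This leaves the data unchanged and raises the Bayes risk by at least $1-\eta^2-\mathcal E_1-o(1)$.

In both cases, Lemma 7 and (7.6) bound the minimax risk below by

$$\bar P(s)+c_2\eta-\underline K^{-2m}\eta^2-o(1).$$

Now fix $\eta$ small enough. $\square$

**Proof of Lemma 4.** Let $r=r(s)$, $\nu=s+r$ and $K=K_\nu$. Use the prior $T_{\nu,K}$, to which Lemma 7 applies by (7.3). In Section 3, take $g_{jk}=g_{K,\eta}(x_k)$. Then $\gamma_1\to r/\nu-\Delta_\eta<1$, so (3.3) holds.

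First replace the noise variance by $\sigma_1^2=\nu\alpha$, which tends to $s+\nu\Delta_\eta$. The posterior covariance, as an operator on $\mathcal W$, is then $(\sigma_1^2/n)C$. By (6.5),

$$\mathcal R(\sigma_1)=\frac{\sigma_1^2}n\operatorname{tr}G\,\mathbb EC\to r-\nu\Delta_\eta.$$

It remains to lower the noise from $\sigma_1$ to $\sigma$. For large $n$ and $y>0$,

$$0\le f_{\sigma_1}(y)-f_\sigma(y)\le(1-\sigma^2/\sigma_1^2)f_{\sigma_1}(y).$$

The matrix $M$ has at most $n$ nonzero eigenvalues. The sum of $1-f_{\sigma_1}$ over them is $\operatorname{tr}CS$, both being the trace of the hat matrix. Since $CS=I-\alpha C(I-G)$ and $\dim\mathcal W=\mathcal O(n)$, (6.5) gives $\mathbb E\operatorname{tr}CS=n\gamma_1+o(n)$. So the sum of $f_{\sigma_1}$ over the nonzero eigenvalues has mean at most $n\alpha+o(n)$.

With $\|\Omega\|\le\nu/(\eta n)$, formula (7.1) now gives

$$\mathcal R(\sigma_1)-\mathcal R(\sigma)\le(\sigma_1^2-\sigma^2)/\eta+o(1).$$

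Therefore $\liminf R_{\rm ind}\ge r-\nu\Delta_\eta(1+1/\eta)$. By (7.3), the right hand side tends to $r$ as $\eta\to0$. $\square$
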